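# A Four-Thirds Law for Pontryagin Gradients in Open-Loop Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The on-trajectory method of open-loop reinforcement learning fits Jacobians by least squares and chains them through Pontryagin's costate recursion. We determine how many rollouts this takes for time-varying linear dynamics with Gaussian disturbances, $D$ state variables and $K$ action variables. Without disturbances, about $D+K$ rollouts give the exact gradient. With disturbances there is a second, larger threshold, which equals $\frac43(D+K)$ when $K\le D/2$. Below it, the error can grow exponentially with the horizon on a stable system. Above it, the error stays bounded on every system, with high probability, for horizons exponential in the dimension. With a constant multiple of $D+K$ rollouts, the gradient is unbiased and its mean squared error is minimax optimal up to a constant, at every horizon. No stability or controllability is assumed.

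**Keywords:** Reinforcement learning, Open-loop control, Least squares, Sharp thresholds

## 1. Introduction

Open-loop reinforcement learning (Eberhard et al., 2025) optimizes a sequence of $T$ actions for a system whose dynamics are unknown. Its on-trajectory method perturbs the current sequence in several rollouts and regresses each next state on the current state and action. The fitted Jacobians are then inserted into Pontryagin's equations to obtain a gradient. Finite differences would need $TK$ rollouts for this task. Eberhard et al. argue informally that $\mathcal O(D^2+DK)$ rollouts should do, because all time steps share the same rollouts.

This argument concerns the regressions one at a time, while the gradient involves a product of up to $T$ of them. The convergence theorem of Eberhard et al. controls that product by requiring Jacobian errors that decay like $3^{-s}$ in the lag $s$. A fixed number of noisy rollouts cannot provide such accuracy. We therefore ask: *how many rollouts does it take for the chain of regressions to be stable?*

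We answer this question for the local model that the method fits. The critical number is

$$
M^\star=\begin{cases}\frac43(D+K), & K\le D/2,\\[2pt] D+\frac K2+\sqrt{DK+\frac{K^2}{4}}, & K\ge D/2.\end{cases}\tag{1}
$$

We first prove upper and lower bounds that meet at $M^\star$. We then show that $\mathcal O(D+K)$ rollouts remove the horizon from the error entirely, including logarithmic factors. Finally, we trace the gap between $D+K$ and $M^\star$ to chance correlations between states and action perturbations, and show how to close it.

**Related work.** The same estimator is known to be asymptotically efficient for a fixed horizon (Guo and Perković, 2022). The closest finite-sample guarantee we know for gradients from chained regressions needs a number of rollouts quadratic in the horizon (Ni et al., 2022). Appendix A gives details and credits the tools we use.

## 2. Background

Write $n\doteq D+K$. We work in the following setting.

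**Assumption 1.** *The states $x_t\in\mathbb R^D$ and actions $u_t\in\mathbb R^K$ obey*

$$x_{t+1}=A_t^\top x_t+B_t^\top u_t+o_t+w_t,\qquad w_t\sim\mathcal N(0,\Sigma_t),\qquad t=0,\dots,T-1,$$

*where $x_0$ is fixed or Gaussian and $x_0,w_0,w_1,\dots$ are independent. The objective is $J=\mathbb E\sum_{t=1}^T r_t^\top x_t$, with known vectors $r_t$.*

The matrices $A_t,B_t,\Sigma_t$ and the offsets $o_t$ are unknown and arbitrary. In particular, the system may be unstable, and the state covariances may be singular, in which case the Jacobians are not even identifiable.

**Pontryagin's equations.** The costates and the gradient are

$$\lambda_T=r_T,\qquad \lambda_t=r_t+A_t\lambda_{t+1},\qquad \nabla_{u_t}J=B_t\lambda_{t+1},\tag{2}$$

with $r_0\doteq0$. The disturbances contribute $V\doteq\sum_t\lambda_{t+1}^\top\Sigma_t\lambda_{t+1}$ to the variance of the return.

**The on-trajectory gradient.** Collect $M+1$ independent rollouts with independent actions $u_t\sim\mathcal N(\bar u_t,\sigma^2I)$. For each $t$, regress $x_{t+1}$ on $(x_t,u_t,1)$, as in Eq. (5) of Eberhard et al. The extra rollout pays for the intercept. Let $g\in\mathbb R^{TK}$ be the result of running (2) with the fitted slopes.

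If $M\ge n$, then almost surely $g$ does not depend on which least-squares solutions are chosen, and $g=\nabla J$ when $V=0$ (Lemma 5). For $V>0$ we study the normalized error of the whole gradient vector,

$$\mathcal E\doteq\sigma^2\|g-\nabla J\|^2/V .$$

For comparison, regressing the return directly on all actions gives $\mathbb E\,\mathcal E=TK/(M-TK-1)$ when $x_0$ is fixed and $M>TK+1$.

## 3. Results

### 3.1 The threshold

Define

$$h(D,M)\doteq\max_{0\le d\le D}d\Big(1-\frac dM\Big)=\begin{cases}M/4,&M\le 2D,\\ D-D^2/M,&M\ge2D.\end{cases}$$

As a function of real arguments, $h$ is homogeneous of degree one, with $0\le\partial_Dh\le1$ and $0\le\partial_Mh\le\frac14$. The number $M^\star$ in (1) is the unique solution of

$$M^\star-n=h(D,M^\star).\tag{3}$$

**Theorem 2.**

*(a) Let $M>M^\star$ and $\varepsilon\doteq1-M^\star/M$. For every system satisfying Assumption 1 and every $\alpha>0$,*

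$$\mathbb P\big(\mathcal E>20\alpha/\varepsilon\big)\le7e^{-\alpha}+10\,T\varepsilon^{-1/2}e^{-\varepsilon^2M/100}.$$

*(b) Let $n\le M\le M^\star-3$. There is a system with $\|A_t\|,\|B_t\|,\|\Sigma_t\|\le1$, in which any $D$ consecutive matrices $A_t$ have product zero, with the following property. Along an arithmetic progression of horizons, with one coordinate of $x_T$ as the reward, $V=1$ and almost surely*

$$\liminf_{T\to\infty}\frac1T\log\mathcal E\ \ge\ \frac1D\log\Big(1+\frac{M^\star-M}{12M}\Big)>0.$$

**Proof.** See Appendix C. ∎

For fixed $\varepsilon$ and growing dimension, part (a) covers all horizons up to $e^{\varepsilon^2M/200}$. By part (b), $M^\star$ cannot be replaced by any smaller multiple of itself. For example, with $D=30$ and $K=6$, the gradient is exact without disturbances from $M=36$ on, but can diverge with disturbances up to $M=45$.

The constant has a short explanation. The estimator implicitly carries a vector of weights on the rollouts. When disturbances overwrite $d$ state variables, the squared norm of this vector is multiplied by about $d/M$. When the other $n-d$ regressors are then refreshed by new action perturbations, it is multiplied by about $(M-d)/(M-n)$. The largest possible product is $h(D,M)/(M-n)$, which equals one at $M^\star$. Part (a) shows that no other way of interleaving actions and disturbances is worse.

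### 3.2 Removing the horizon

Over a very long horizon, some of the regressions can be arbitrarily ill-conditioned, so a union bound over time cannot give a horizon-free result. The next theorem shows that these rare events do not accumulate.

**Theorem 3.** *Let $M\ge72n$. For every system satisfying Assumption 1 and every horizon,*

$$\mathbb E\,g=\nabla J\qquad\text{and}\qquad\mathbb E\,\mathcal E\le72\,\frac{D+K}{M}.$$

**Proof.** See Appendix D. The proof propagates one covariance bound simultaneously under all centered Gaussian changes of measure on the current regressors. ∎

### 3.3 Optimality and balanced perturbations

Suppose now that the rollouts run in parallel, so that the perturbations at time $t$ may depend on all states observed so far. Say that such a scheme *has budget $\sigma$* if, for each time and action coordinate, the expected sum of squared deviations from the mean over rollouts is at most $M\sigma^2$. Independent Gaussian perturbations have budget $\sigma$.

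Call a scheme *balanced* if, at each time, the actions have sample covariance $\sigma^2I$ and zero sample covariance with the current states. This can be arranged whenever $M\ge n$.

**Proposition 4.** *Let $M\ge n$.*

*(a) If $T>D$, then for every scheme with budget $\sigma$ and every estimator of $\nabla J$, the supremum of $\mathbb E\,\mathcal E$ over systems is at least $n/M$.*

*(b) With a balanced scheme, the on-trajectory gradient satisfies $\mathbb E\,\mathcal E\le n/M$ for every system and horizon.*

**Proof.** See Appendix E. ∎

Theorem 3 is thus optimal up to its constant, and balanced perturbations are exactly minimax.

## 4. Discussion

The gradient has $TK$ entries, but the on-trajectory method estimates it at the cost of a single regression with $D+K$ coefficients. This confirms the intuition of Eberhard et al. with a rollout count that is linear, rather than quadratic, in the dimension. Counting the unknowns in one regression nevertheless underestimates what independent open-loop perturbations require. Feedback during training recovers the difference, even though the learned controller is open-loop.

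**Limitations.** Our results concern the linearized model with Gaussian disturbances. Curvature of the dynamics adds a bias that we do not analyze. The numerical constants are not optimized, and Theorem 2(a) is informative only for large $M$. For $M^\star<M<72n$, we do not determine what happens at horizons beyond those covered by Theorem 2(a).

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32, 2004.
- Y. Duan, Z. Jia, and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.
- O. Eberhard, C. Vernade, and M. Muehlebach. A Pontryagin perspective on reinforcement learning. *L4DC*, 2025. arXiv:2405.18100.
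- F. R. Guo and E. Perković. Efficient least squares for estimating total effects under linearity and causal sufficiency. *JMLR*, 23, 2022.
- S. Gupta, Z. C. Lipton, and D. Childers. Estimating treatment effects with observed confounders and mediators. *UAI*, 2021.
- X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.
- R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- C. Ni, R. Zhang, X. Ji, X. Zhang, and M. Wang. Optimal estimation of off-policy policy gradient via double fitted iteration. arXiv:2202.00076, 2022.
- D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu. The power of learned locally linear models for nonlinear policy optimization. arXiv:2305.09619, 2023.
- S. Tu, R. Frostig, and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.
- R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

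## Appendix A. Related work

In causal inference, $g$ is the recursive least-squares estimator of a joint total effect. Guo and Perković (2022) prove its asymptotic efficiency on a fixed graph. Gupta et al. (2021) study finite-sample variances on a graph with four variables. In control, Tu et al. (2022) show that a number of trajectories proportional to the dimension suffices for a single time-invariant regression, without stability. Pfrommer et al. (2023) analyze nonlinear trajectory optimization with learned local models, under measurement noise and assumptions of controllability and stabilizability.

For fitted policy gradients with bounded linear features, Theorem 6.2 or its counterpart in other versions of Ni et al. (2022), their main finite-sample guarantee, requires a number of trajectories at least of the order of the feature dimension times $T^2$. Their setting allows non-Gaussian transitions. Wang et al. (2021) show that offline evaluation can amplify errors exponentially when only realizability and coverage are assumed. The amplification in Theorem 2(b) has a different cause, since it occurs in a well-specified model and disappears with a constant factor more data.

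Two of our tools are borrowed. Writing a chain of regressions as a reweighting of the samples is familiar from off-policy evaluation (Duan et al., 2020; Li and Jiang, 2026). The integration over $\theta$ in Appendix C is a form of the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). To our knowledge, the threshold (1), the bound in Lemma 6 and the invariant in Appendix D are new.

## Appendix B. Rollout weights

This section reduces all results to bounds on one sequence of vectors. Rescaling the actions, we take $\sigma=1$.

Stack the rollouts as rows, and multiply on the left by an $M\times(M+1)$ matrix whose rows are orthonormal and orthogonal to the all-ones vector. This removes the intercepts and gives

$$X_{t+1}=Z_tF_t+W_t,\qquad Z_t\doteq[X_t\ \ U_t],\qquad F_t\doteq\begin{bmatrix}A_t\\B_t\end{bmatrix}.\tag{4}$$

The $M$ rows are independent copies of the centered system. The fitted slopes $\hat F_t$ are the least-squares solutions of $Z_t\hat F_t\approx X_{t+1}$.

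For a direction $v=(v_0,\dots,v_{T-1})\in\mathbb R^{TK}$, set

$$\xi_0\doteq0,\qquad\zeta_t\doteq(\xi_t,v_t),\qquad\xi_{t+1}\doteq\hat F_t^\top\zeta_t.$$

Let $c_t\in\mathbb R^M$ be the minimum-norm solution of $Z_t^\top c_t=\zeta_t$, and let $\Phi_t\doteq\|c_t\|^2$.

**Lemma 5.** *If $M\ge n$, then almost surely all $c_t$ exist, and*

$$\xi_{t+1}=X_{t+1}^\top c_t=F_t^\top\zeta_t+W_t^\top c_t,\qquad v^\top(g-\nabla J)=\sum_tc_t^\top W_t\lambda_{t+1}.\tag{5}$$

**Proof.** Almost surely the columns of $U_t$ are linearly independent modulo the column space of $X_t$. So $c_t$ exists whenever $\xi_t$ is in the range of $X_t^\top$. It lies in the column space of $Z_t$, and $Z_t\hat F_t$ is the projection of $X_{t+1}$ onto that space. Hence $\xi_{t+1}=(Z_t\hat F_t)^\top c_t=X_{t+1}^\top c_t$, and existence follows by induction. By (2),

$$\lambda_{t+1}^\top\xi_{t+1}=(\lambda_t-r_t)^\top\xi_t+v_t^\top\nabla_{u_t}J+c_t^\top W_t\lambda_{t+1}.$$

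Summing gives $\sum_{t=1}^Tr_t^\top\xi_t=v^\top\nabla J+\sum_tc_t^\top W_t\lambda_{t+1}$. The same computation with the fitted costates gives $\sum_{t=1}^Tr_t^\top\xi_t=v^\top g$. ∎

Unless stated otherwise, $v\sim\mathcal N(0,I_{TK})$ is independent of the data, and $v_t$ is revealed together with $U_t$. The sum in (5) then has conditionally Gaussian, centered terms. If all $\mathbb E\Phi_t$ are finite, it follows that $\mathbb Eg=\nabla J$ and

$$\mathbb E\|g-\nabla J\|^2=\sum_t\lambda_{t+1}^\top\Sigma_t\lambda_{t+1}\,\mathbb E\Phi_t\le V\max_t\mathbb E\Phi_t.\tag{6}$$

**Whitening.** With $c_{-1}\doteq0$, the constraints on $c_t$ read $X_t^\top(c_t-c_{t-1})=0$ and $U_t^\top c_t=v_t$. They depend on $X_t$ only through its column space. To bound $\Phi_t$ under Gaussian perturbations, we may therefore express each state in whitened coordinates on its support, whose dimension is some $D_t\le D$. The recursion keeps the form (4). Each $Z_t$ is now a *standard Gaussian matrix*, meaning that its entries are independent $\mathcal N(0,1)$, and

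$$\Phi_t=\zeta_t^\top S_t^{-1}\zeta_t,\qquad S_t\doteq Z_t^\top Z_t.$$

We use two classical facts about an $m\times k$ standard Gaussian matrix $Y$ with $m\ge k$ (Muirhead, 1982, Ch. 3).

- **(W1)** $\det(Y^\top Y)$ is distributed as a product of independent variables $\chi^2_m,\dots,\chi^2_{m-k+1}$.
- **(W2)** For an independent $\gamma\sim\mathcal N(0,I_k)$, the form $\gamma^\top(Y^\top Y)^{-1}\gamma$ is distributed as a ratio $\chi^2_k/\chi^2_{m-k+1}$ of independent variables.

## Appendix C. Proof of Theorem 2

The main step is an exponential bound that holds for every ordering of actions and disturbances. Fix a level $\phi>0$, and let $\tau$ be the first time at which $\Phi_t>\phi$.

**Lemma 6.** *In whitened coordinates, for all $\theta=(\theta_x,\theta_u)\in\mathbb R^{D_t}\times\mathbb R^K$ and $\beta\in\mathbb R$,*

$$\mathbb E\Big[\mathbf 1_{\tau\ge t}\,e^{\beta\theta^\top\zeta_t-\theta^\top S_t\theta/2}\Big]\le(1+\|\theta\|^2)^{-M/2}e^{\beta^2\rho(\theta)/2},$$

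*where $\rho(\theta)\doteq\|\theta\|^2+\phi\,h(\|\theta_x\|^2,1+\|\theta\|^2)$.*

**Proof.** Define deterministic vectors by $\theta^t\doteq\theta$ and $\theta^s\doteq F_s\theta_x^{s+1}$ for $s<t$. Follow a pair $(y,z)\in\mathbb R^M\times\mathbb R$ through the values

$$(0,0)\to(X_0\theta^0_x,\ \xi_0^\top\theta_x^0)\to(Z_0\theta^0,\ \zeta_0^\top\theta^0)\to(X_1\theta^1_x,\ \xi_1^\top\theta_x^1)\to\dots\to(Z_t\theta,\ \zeta_t^\top\theta).$$

Each move adds to $y$ a fresh $\mathcal N(0,\delta I_M)$ vector. The variances $\delta$ are deterministic and sum to $\|\theta\|^2$. There are three kinds of moves.

- The initial move leaves $z=0$.
- An *action move*, from $X_s$ to $Z_s$, adds to $z$ the independent variable $v_s^\top\theta^s_u\sim\mathcal N(0,\delta)$.
- In a *disturbance move*, from $Z_s$ to $X_{s+1}$, we have $z=c_s^\top y$ both before and after, by Lemma 5.

Let $\Psi_{a,\pi}(y,z)\doteq a^{-M/2}\exp\{\beta\pi z-\|y\|^2/(2a)\}$. Multiplying the $\mathcal N(y,\delta I)$ density of $y'$ by $a^{-M/2}e^{-\|y'\|^2/(2a)}$ gives

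$$(a+\delta)^{-M/2}e^{-\|y\|^2/(2(a+\delta))}\quad\text{times the density of}\quad\mathcal N\Big(\frac{a}{a+\delta}y,\ \frac{a\delta}{a+\delta}I\Big).$$

So the conditional expectation of $\Psi_{a,\pi}$ after a move, expressed through the pair before it, is

$$
\begin{aligned}
&\Psi_{a+\delta,\pi}&&\text{(initial move)},\\
&\Psi_{a+\delta,\pi}\,\exp(\beta^2\pi^2\delta/2)&&\text{(action move)},\\
&\Psi_{a+\delta,\pi'}\exp\{\beta^2\Phi_s\,\pi a(\pi-\pi')/2\},\quad\pi'\doteq\frac{\pi a}{a+\delta}&&\text{(disturbance move)}.
\end{aligned}
$$

Apply these identities backward in time, starting from $(a,\pi)=(1,1)$. We have $\mathbf 1_{\tau\ge t}=\prod_{s<t}\mathbf 1_{\Phi_s\le\phi}$, and the $s$th factor is known before the $s$th disturbance move. We use it to replace $\Phi_s$ by $\phi$ and then discard it.

The procedure ends at $a_*=1+\|\theta\|^2$ and some $\pi_*\in(0,1]$, where $\Psi_{a_*,\pi_*}(0,0)=a_*^{-M/2}$. The action moves contribute $\sum\pi^2\delta\le\|\theta\|^2$.

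The product $\pi a$ never decreases during the procedure, and it equals $1+\|\theta_u\|^2$ after the first step. Hence $d\doteq(1-\pi_*)a_*$ lies in $[0,\|\theta_x\|^2]$. The disturbance moves therefore contribute

$$\sum\pi a(\pi-\pi')\le\pi_*a_*(1-\pi_*)=d(1-d/a_*)\le h(\|\theta_x\|^2,a_*).\qquad∎$$

**Proof of Theorem 2(a).** Let $\Delta\doteq M-M^\star=\varepsilon M$. If $\Delta<10$, the claimed bound exceeds one. Otherwise set $q\doteq\lfloor\Delta/10\rfloor\ge1$ and $\phi\doteq10/\varepsilon$. Fix $t$, and write $S\doteq S_t$ and $k\doteq D_t+K$.

We first turn Lemma 6 into a moment bound. Using $z^{2q}\le(2q/(e\beta))^{2q}(e^{\beta z}+e^{-\beta z})$ with $\beta^2=2q/\rho(\theta)$, and then $(2q/e)^q\le(2q-1)!!$, we get

$$\mathbb E\big[\mathbf 1_{\tau\ge t}(\theta^\top\zeta_t)^{2q}e^{-\theta^\top S\theta/2}\big]\le2\,(2q-1)!!\,\rho(\theta)^q(1+\|\theta\|^2)^{-M/2}.$$

Integrate over $\theta\in\mathbb R^k$. Inside the expectation, the Gaussian integral equals $(2\pi)^{k/2}(2q-1)!!\,\Phi_t^q\det S^{-1/2}$. Also, $\mathbb Ee^{-\theta^\top S\theta/2}=(1+\|\theta\|^2)^{-M/2}$, and this integrates to $(2\pi)^{k/2}\,\mathbb E\det S^{-1/2}$. Therefore

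$$\mathbb E\big[\mathbf 1_{\tau\ge t}\Phi_t^q\det S^{-1/2}\big]\le2\,\mathbb E[\rho(\vartheta)^q]\ \mathbb E\det S^{-1/2},\tag{7}$$

where $\vartheta$ has density proportional to $(1+\|\theta\|^2)^{-M/2}$. This is the law of a standard Gaussian vector divided by the square root of an independent $\chi^2_{M-k}$.

Next we bound $\rho(\vartheta)$. Put $m\doteq M-n-2q>0$. The moments of the chi-squared distribution give

$$\mathbb E\|\vartheta_x\|^{2q}=\prod_{i=1}^q\frac{D_t+2i-2}{M-k-2i}\le\Big(\frac{D+2q}{m}\Big)^q,\qquad\mathbb E\|\vartheta_u\|^{2q}\le\Big(\frac{K+2q}{m}\Big)^q.$$

Thus $\kappa\doteq\max\{1,\ m\|\vartheta_x\|^2/(D+2q),\ m\|\vartheta_u\|^2/(K+2q)\}$ satisfies $\mathbb E\kappa^q\le3$. Since $h$ is monotone and homogeneous,

$$\rho(\vartheta)\le\kappa\rho_*,\qquad\rho_*\doteq\frac{n+4q+\phi\,h(D+2q,M+2q)}{m}.$$

By (3) and the bounds on the derivatives of $h$,

$$h(D+2q,M+2q)\le M^\star-n+2q+\frac{\Delta+2q}4=m-\frac34\Delta+\frac92q\le m-\frac3{10}\Delta.$$

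We have $\frac3{10}\Delta\phi=3M$, $n+4q\le M$ and $m\le M$. Hence $\rho_*\le\phi-2=\phi(1-\varepsilon/5)$. On the event $\tau=t$ we have $\Phi_t>\phi$, so (7) yields

$$\mathbb E\big[\mathbf 1_{\tau=t}\det S^{-1/2}\big]\le6e^{-\varepsilon q/5}\,\mathbb E\det S^{-1/2}.$$

It remains to remove the determinant. By Jensen's inequality and (W1),

$$\mathbb E\det S^{1/2}\ \mathbb E\det S^{-1/2}\le\Big(\prod_{i=M-k+1}^M\frac i{i-2}\Big)^{1/2}\le\frac M{M-n-1}\le\frac{10}{9\varepsilon}.$$

The Cauchy–Schwarz inequality now gives

$$\mathbb P(\tau=t)^2\le\mathbb E\big[\mathbf 1_{\tau=t}\det S^{-1/2}\big]\,\mathbb E\det S^{1/2}\le\frac{20}{3\varepsilon}e^{-\varepsilon q/5}.$$

As $q\ge\varepsilon M/10-1$, summing over $t$ gives $\mathbb P(\tau<T)\le3T\varepsilon^{-1/2}e^{-\varepsilon^2M/100}$.

Finally, $\sum_t\mathbf 1_{\Phi_t\le\phi}\,c_t^\top W_t\lambda_{t+1}$ is sub-Gaussian with variance proxy $\phi V$. By (5),

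$$\mathbb P\big\{(v^\top(g-\nabla J))^2>2\alpha\phi V\big\}\le2e^{-\alpha}+\mathbb P(\tau<T).$$

Given the data, $v^\top(g-\nabla J)$ is centered Gaussian with variance $\|g-\nabla J\|^2$. Its square is at least that variance with probability greater than $0.31$. The left-hand side is therefore at least $0.31\,\mathbb P(\mathcal E>2\alpha\phi)$, which proves the claim. ∎

**Proof of Theorem 2(b).** Let $d\doteq\min\{D,\lceil M/2\rceil\}$ and $p\doteq D-d+1\le D$. Start from $x_0=0$ and split the state into two blocks.

- The first $d$ coordinates are overwritten by a standard Gaussian disturbance at each step $t$ divisible by $p$, and are held constant otherwise.
- The other $p-1$ coordinates form a shift register holding $u_{t-1,1},\dots,u_{t-p+1,1}$.

The stated properties of $A_t,B_t,\Sigma_t$ are immediate. Take $T=jp+1$ and reward the first coordinate of $x_T$, so that $V=1$.

Apply Lemma 5 with $v$ equal to the first unit vector. Then $c_0\ne0$. Let $t$ be a positive multiple of $p$. We have $Z_t=[W\ Y]$, where $W$ holds the $d$ disturbance columns from step $t-p$, and $Y$ holds $n-d$ action columns from steps $t-p+1,\dots,t$. Both are standard Gaussian and independent of $c_0,\dots,c_{t-p}$. By (5), $c_t$ is the minimum-norm solution of

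$$W^\top c_t=W^\top c_{t-p},\qquad Y^\top c_t=0.$$

Let $P$ project onto the column space of $W$, and put $a\doteq Pc_{t-p}$. By rotational invariance, $\|a\|^2/\Phi_{t-p}\sim\mathrm{Beta}(\frac d2,\frac{M-d}2)$. Solving for the component of $c_t$ orthogonal to $W$ gives

$$\Phi_t=\|a\|^2+a^\top Y\{Y^\top(I-P)Y\}^{-1}Y^\top a.$$

Given $W$ and $a$, the vector $Y^\top a$ is independent of $(I-P)Y$. So (W2) shows that, conditionally, $\|a\|^2/\Phi_t\sim\mathrm{Beta}(\frac{M-n+1}2,\frac{n-d}2)$.

The ratios $\Phi_t/\Phi_{t-p}$ are thus independent and identically distributed. In terms of the digamma function $\psi$, their logarithms have mean

$$\mu=\psi\big(\tfrac d2\big)-\psi\big(\tfrac M2\big)+\psi\big(\tfrac{M-d+1}2\big)-\psi\big(\tfrac{M-n+1}2\big).$$

By the choice of $d$, equation (3), and $M^\star-M\ge3$,

$$(d-1)\Big(1-\frac dM\Big)\ge h(D,M)-1\ge M-n-1+\frac34(M^\star-M)\ge M-n+1+\frac{M^\star-M}{12}.$$

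In particular, $d\ge2$. The bounds $\log(x-\frac12)<\psi(x)<\log x$, valid for $x>\frac12$, give

$$\mu\ge\log\frac{(d-1)(M-d)}{M(M-n+1)}\ge\log\Big(1+\frac{M^\star-M}{12M}\Big).$$

By (5), $\mathcal E\ge\Phi_{jp}N_j^2$ with $N_j\sim\mathcal N(0,1)$. Almost surely, $j^{-1}\log\Phi_{jp}\to\mu$ by the strong law of large numbers, and $j^{-1}\log N_j^2\to0$ by the Borel–Cantelli lemma. Since $p\le D$, the claim follows. ∎

## Appendix D. Proof of Theorem 3

The difficulty is that $\zeta_t$ may be large exactly when $S_t$ is nearly singular. We control this by bounding the second moment of $\zeta_t$ under a whole family of changes of measure. Lemma 7 shows that this bound survives one step of the recursion, provided that $\Phi_t$ is small under the same measures. Lemma 8 shows that the bound itself implies this condition.

For a positive definite $k\times k$ matrix $P$, define

$$\Pi(P)\doteq2(I+P^{-1})^{-1}\preceq2P,\qquad b(P)\doteq\frac{\det P}{\det\Pi(P)^2}=\frac{\det\{(I+P)/2\}^2}{\det P}\ge1.$$

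For an $M\times k$ standard Gaussian matrix $Y$, let $\mathbb E_P$ denote expectation after reweighting by

$$\det(P)^{-M/2}\exp\{-\tfrac12\operatorname{tr}[(P^{-1}-I)Y^\top Y]\}.$$

Under this probability measure, the rows of $Y$ are independent $\mathcal N(0,P)$. For a random vector $\eta\in\mathbb R^k$, call the pair $(Y,\eta)$ *tame* if

$$\mathbb E_P[\eta\eta^\top]\preceq4\,b(P)^4\,\Pi(P)\qquad\text{for all }P\succ0.$$

**Lemma 7.** *Let $(Y,\eta)$ be tame, and let $N$ be an independent $M\times l$ standard Gaussian matrix. The following pairs are tame:*

*(a) $([Y\ N],(\eta,\gamma))$, where $\gamma\sim\mathcal N(0,I_l)$ is independent of $(Y,\eta,N)$;*

*(b) $([Y\ N],(\eta,N^\top c))$, where $c\doteq Y(Y^\top Y)^{-1}\eta$, provided that $\mathbb E_P\|c\|^2\le b(P)^4$ for all $P$;*

*(c) $(YO,O^\top\eta)$, where $O$ is deterministic and $O^\top O=I$.*

**Proof.** For (c), reweighting $YO$ by $P$ is the same as reweighting $Y$ by $P'\doteq OPO^\top+I-OO^\top$. The claim follows from $b(P')=b(P)$ and $O^\top\Pi(P')O=\Pi(P)$.

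For (a) and (b), fix $P'\succ0$ of size $k+l$. Describe $(y,z)\sim\mathcal N(0,P')$ by $y\sim\mathcal N(0,P)$ and $z\mid y\sim\mathcal N(Hy,\Omega)$. Under $\mathbb E_{P'}$, the pair $(Y,\eta)$ has the same law as under $\mathbb E_P$, and $N=YH^\top+N'\Omega^{1/2}$ for an independent standard Gaussian matrix $N'$. In particular,

$$N^\top c=H\eta+\Omega^{1/2}N'^\top c.$$

Write $\Pi\doteq\Pi(P)$ and $G\doteq H\Pi^{1/2}$. By tameness, together with $b(P)\ge1$ in (a) and the hypothesis on $c$ in (b), the extended vector has second moment at most $4b(P)^4QQ^\top$. Here $Q$ is the linear map

$$Q(a,e)\doteq\begin{cases}(\Pi^{1/2}a,\ e/2)&\text{in (a)},\\(\Pi^{1/2}a,\ Ga+\Omega^{1/2}e/2)&\text{in (b)}.\end{cases}$$

It therefore suffices to show that

$$Q^\top\Pi(P')^{-1}Q\preceq\{b(P')/b(P)\}^4I.\tag{8}$$

The quadratic form of $\Pi(P')^{-1}$ at $(y,z)$ is

$$y^\top\Pi^{-1}y+\tfrac12\|z\|^2+\tfrac12\|\Omega^{-1/2}(z-Hy)\|^2.\tag{9}$$

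Its $z$-block is $\Pi(\Omega)^{-1}$, with Schur complement $\Pi^{-1}+\frac12H^\top(I+\Omega)^{-1}H$. Put $f\doteq\frac12\|G^\top(I+\Omega)^{-1}G\|$. Since $\det P'=\det P\det\Omega$,

$$\frac{b(P')}{b(P)}=b(\Omega)\det\{I+\tfrac12G^\top(I+\Omega)^{-1}G\}^2\ge b(\Omega)(1+f)^2.\tag{10}$$

Let $\omega\doteq\max\{\|\Omega\|,\|\Omega^{-1}\|\}$. Then $b(\Omega)\ge(1+\omega)^2/(4\omega)\ge(1+\omega)/4$, and both $I$ and $\Omega^{-1}$ are at most $(1+\omega)(I+\Omega)^{-1}$. In either case, the value of (9) at $Q(a,e)$ is at most

$$
\begin{aligned}
&\|a\|^2+\max\{\|Ga\|^2,\|\Omega^{-1/2}Ga\|^2\}+\big(\tfrac18+\tfrac\omega4\big)\|e\|^2\\
&\qquad\le\{1+2(1+\omega)f\}\|a\|^2+\tfrac{1+\omega}4\|e\|^2\\
&\qquad\le b(\Omega)(1+8f)\,(\|a\|^2+\|e\|^2).
\end{aligned}
$$

As $b(\Omega)(1+8f)\le b(\Omega)^4(1+f)^8$, inequality (10) gives (8). ∎

**Lemma 8.** *If $(Y,\eta)$ is tame and $M\ge72k$, where $k\ge1$, then for all $P\succ0$,*

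$$\mathbb E_P\big[\eta^\top(Y^\top Y)^{-1}\eta\big]\le\frac{72k}M\,b(P)^4.$$

**Proof.** Put $\tilde\eta\doteq P^{-1/2}\eta$ and $S\doteq P^{-1/2}Y^\top YP^{-1/2}$, and let $\ell$ be the least eigenvalue of $S$. The quantity to be bounded is at most $\mathbb E_P[\|\tilde\eta\|^2/\ell]$.

Let $0\prec R\preceq\kappa I$ with $\kappa\ge1$, and set $P_R\doteq P^{1/2}RP^{1/2}$. Then $I+P_R\preceq\kappa(I+P)$, so $b(P_R)\le\kappa^{2k}b(P)/\det R$. Tameness at $P_R$ and $\Pi(P_R)\preceq2P_R$ give

$$\mathbb E_P\big[\|\tilde\eta\|^2e^{-\operatorname{tr}[(R^{-1}-I)S]/2}\big]\le8k\,\kappa^{1+8k}\det(R)^{M/2-4}\,b(P)^4.$$

We use this twice. The choice $R=I$ gives

$$\mathbb E_P\|\tilde\eta\|^2\le8k\,b(P)^4.\tag{11}$$

Next take $R^{-1}=(1-1/M)I+\theta\theta^\top$ and $\kappa=M/(M-1)$. Then $\det R\le\kappa^k/(1+\|\theta\|^2)$ and $\kappa^{1+4k+kM/2}\le e^k$, so

$$\mathbb E_P\big[\|\tilde\eta\|^2e^{\operatorname{tr}S/(2M)-\theta^\top S\theta/2}\big]\le8k\,e^k(1+\|\theta\|^2)^{4-M/2}\,b(P)^4.\tag{12}$$

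We now bound $1/\ell$ by a mixture of these exponentials. Suppose $\ell<M/8$, and draw $\theta\sim\mathcal N(0,S^{-1})$. Considering only its component along the bottom eigenvector of $S$, we get

$$\mathbb E_\theta\big[\|\theta\|^2\mathbf 1_{\|\theta\|\ge1}\big]\ge\ell^{-1}\,\mathbb P(\chi_1^2\ge M/8)\ge\frac{e^{-M/8}}{4\ell}.$$

The last step uses $\mathbb P(\chi_1^2\ge x^2)\ge\sqrt{2/\pi}\,e^{-(x+1)^2/2}\ge e^{-x^2}/4$ for $x\ge0$. Writing out the density of $\theta$ and using $\det S\le(M/e)^ke^{\operatorname{tr}S/M}$, we obtain, for every $S\succ0$,

$$\frac1\ell\le\frac8M+4e^{M/8}\Big(\frac M{2\pi e}\Big)^{k/2}\int_{\|\theta\|\ge1}\|\theta\|^2e^{\operatorname{tr}S/(2M)-\theta^\top S\theta/2}\,d\theta.\tag{13}$$

The unit sphere in $\mathbb R^k$ has area at most $k(2\pi e/k)^{k/2}$. Since $1+r^2\ge2r$ and $k+5-M/2\le-2$,

$$\int_{\|\theta\|\ge1}\|\theta\|^2(1+\|\theta\|^2)^{4-M/2}\,d\theta\le2^{4-M/2}\,k\,(2\pi e/k)^{k/2}.$$

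Multiplying (13) by $\|\tilde\eta\|^2$ and applying (11) and (12) gives

$$\mathbb E_P\big[\|\tilde\eta\|^2/\ell\big]\le8k\,b(P)^4\Big\{\frac8M+64k\,e^{M/8+k}(M/k)^{k/2}\,2^{-M/2}\Big\}.$$

We have $M/k\ge72$ and $\frac18+\frac1{72}+\frac{\log72}{144}-\frac{\log2}2<-\frac16$. The second term in braces is therefore at most $Me^{-M/6}$, which is at most $1/M$ for $M\ge72$. ∎

**Proof of Theorem 3.** Work in whitened coordinates. The pair $(X_0,\xi_0)$ is tame because $\xi_0=0$.

Suppose that $(X_t,\xi_t)$ is tame. By Lemma 7(a), so is $(Z_t,\zeta_t)$. Lemma 8 then gives, for all $P$,

$$\mathbb E_P\Phi_t\le\frac{72n}M\,b(P)^4\le b(P)^4.\tag{14}$$

Write $W_t=N\Sigma_t^{1/2}$ with a fresh standard Gaussian matrix $N$. By (14) and Lemma 7(b), the pair $([Z_t\ N],(\zeta_t,N^\top c_t))$ is tame.

Let $O$ stack $F_t$ on top of $\Sigma_t^{1/2}$. Then $O^\top O=I$, because this is the covariance of the whitened next state. By (4) and (5), $X_{t+1}=[Z_t\ N]O$ and $\xi_{t+1}=O^\top(\zeta_t,N^\top c_t)$. Lemma 7(c) shows that $(X_{t+1},\xi_{t+1})$ is tame.

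By induction, (14) holds for all $t$. Taking $P=I$ gives $\mathbb E\Phi_t\le72n/M$. Unbiasedness and the error bound now follow from (6) and the sentence preceding it. ∎

## Appendix E. Proof of Proposition 4

**(a)** Up to time $T-1$, let the state be a noiseless shift register holding the last $D$ values of the first action coordinate. In the last step, let

$$x_{T,1}=\theta^\top(x_{T-1},u_{T-1})+o+w,\qquad w\sim\mathcal N(0,1),$$

set the other coordinates to zero, and reward $x_{T,1}$. Then $V=1$, and the $n$ entries of $\theta$ are entries of $\nabla J$. Only the final states depend on $(\theta,o)$.

Give $(\theta,o)$ the prior $\mathcal N(0,s^2I)$. As $s\to\infty$, the trace of the posterior covariance of $\theta$ increases to $\operatorname{tr}S^{-1}$, where $S\doteq Z_{T-1}^\top Z_{T-1}$ and the trace is infinite if $S$ is singular. Every column of $Z_{T-1}$ is a column of action perturbations, so the budget gives $\mathbb E\operatorname{tr}S\le nM$. The worst-case risk is at least every Bayes risk, and hence at least

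$$\mathbb E\operatorname{tr}S^{-1}\ge\frac{n^2}{\mathbb E\operatorname{tr}S}\ge\frac nM.$$

**(b)** A balanced scheme has $X_t^\top U_t=0$ and $U_t^\top U_t=MI$. The columns of $U_t$ are then independent modulo those of $X_t$, and $W_t$ is still independent of the past. So Lemma 5 and (6) remain valid.

Let $P_t$ project onto the column space of $X_t$. Orthogonality gives $c_t=P_tc_{t-1}+U_tv_t/M$. Averaging over $v$ only, the matrices $C_t\doteq\mathbb E_v[c_tc_t^\top]$ satisfy

$$C_t=P_tC_{t-1}P_t+U_tU_t^\top/M^2,\qquad C_{-1}=0.$$

By induction, $MC_t\preceq P_t+U_tU_t^\top/M$. The right-hand side is an orthogonal projection of rank at most $n$. Hence $\mathbb E\Phi_t\le n/M$, and (6) completes the proof. ∎
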